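# Optimal Near Neighbor Counting and Classification with Shuffled Differential Privacy over Signed Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study near neighbor queries on private high-dimensional data held by $n$ end users. Given a query point, the goal is to count the users within distance $r$ of it, where users at distance between $r$ and $cr$ may be counted or not. Known hashing-based algorithms for Euclidean space have relative error $o(1)$ and additive error $n^{4c^2/(c^2+1)^2+o(1)}$. The best error achievable without a trusted curator was unknown.

We determine its exponent for every $c>1$. For one round of dropout-robust shuffled DP, the optimal additive error is $n^{1/c^2\pm o(1)}$. If relative error is forbidden, it is $n^{(4/\pi)\arctan(1/c)\pm o(1)}$. The smallest $k$ for which $c$-approximate $k$-nearest neighbor labeling is possible is $n^{(2/\pi)\arcsin(1/c^2)\pm o(1)}$. We also find the full trade-off between relative and additive error, and the corresponding exponents for non-interactive local DP and for every $\ell_p$ with $1\le p\le2$. Our protocols apply Wagner's reduction from kernel densities to binary summation to a signed mixture of Gaussians. Our lower bounds extract such a mixture from an arbitrary protocol.

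## 1 Introduction

Many nonparametric learning methods make a prediction at a test point by counting the training points around it. Under differential privacy (DP), one would like to release a single summary from which all such counts can be estimated.

Andoni et al. (2023) showed that this can be done with error independent of the dimension, provided the query ball has a fuzzy boundary. In Euclidean space their additive error is $n^{4c^2/(c^2+1)^2+o(1)}$. Aumüller et al. (2024) obtained the same exponent with a simpler algorithm. It releases a histogram over data-independent buckets, so it can also be run in the shuffled model, using the histogram protocol of Balcer & Cheu (2020).

This leaves two questions for data that no curator is trusted to hold. What is the right exponent? And what does it cost to remove the relative error? To our knowledge, no polynomial lower bound was known for the Euclidean problem in the shuffled model.

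In this work we answer both questions for one-round protocols. We start from an idea of Wagner (2025), who proposed kernel densities as a private substitute for nearest neighbors. If a kernel is an expected product of bounded random features, users can round their features to bits and sum the bits privately. The noise caused by composing many sums is cancelled by averaging them. We show that, for the right kernel, this method solves the near neighbor problem itself, with the optimal exponent.

**Our results.** The optimal exponents in Euclidean space are as follows. The optimum is $n^{\rho\pm o(1)}$ under robust shuffled DP, and $n^{(1+\rho)/2\pm o(1)}$ under local DP.

| Task | Quantity minimized | $\rho$ |
|---|---|---|
| Counting with relative error $o(1)$ | additive error | $1/c^2$ |
| Counting with no relative error | additive error | $\frac4\pi\arctan(1/c)$ |
| $k$-nearest neighbor labeling | $k$ | $\frac2\pi\arcsin(1/c^2)$ |

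The upper bounds hold in every dimension. The lower bounds hold already in logarithmic dimension, for protocols with unbounded communication and computation.

## 2 Background and Preliminaries

### 2.1 Local and Shuffled DP

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in T]\le e^\varepsilon\Pr[M(X')\in T]+\delta$ for all events $T$ and all datasets $X,X'$ that differ in one user's input.

All protocols in this paper have one round. Each user computes messages from her input, her private coins and public coins. Different users may run different randomizers.

- In *local DP*, each user's message is $(\varepsilon,0)$-DP for every value of the public coins.
- In *shuffled DP*, the analyzer receives the multiset of all messages. We require *$\gamma$-robustness* (Balcer et al., 2021): for every set of at least $\gamma n$ users, the multiset of their messages, together with the public coins, is $(\varepsilon,\delta)$-DP.

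Unless stated otherwise, $\varepsilon,\gamma\in(0,1)$ are constants and $n^{-O(1)}\le\delta\le1/(100n)$. To treat both models together, we set

$$N=n\ \text{ under shuffled DP},\qquad N=\sqrt n\ \text{ under local DP}.$$

### 2.2 Bitsum Protocols

A *bitsum* protocol estimates the sum of the users' private bits. We use the following result of Ghazi et al. (2020). For $\varepsilon_0\le1$ and $\delta_0\le1/2$, there is $v_0=O(\varepsilon_0^{-2}\log(1/\delta_0))$ such that adding $\mathrm{Poisson}(v_0)$ to a sum of bits is $(\varepsilon_0,\delta_0)$-DP.

A user with bit $b$ sends $b+\mathrm{Poisson}(v_0/(\gamma n))$ identical messages. The analyzer counts all messages and subtracts $v_0/\gamma$. This protocol is $\gamma$-robust and unbiased, with variance $v_0/\gamma$.

### 2.3 Kernels and Signed Mixtures

Fix $p\in[1,2]$ and $c>1$. We write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^d$ and set $C=c^p$. Asymptotic notation refers to $n\to\infty$ and hides no dependence on $d$.

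**Definition 2.1.** A *mixture* is a function $F(u)=\int e^{-tu}\,d\mu(t)$, where $\mu$ is a finite signed measure on $[0,\infty)$. Its *weight* $w(F)$ is the total mass of $|\mu|$.

A mixture extends analytically to $\mathbb H=\{\operatorname{Re}z>0\}$, where $|F|\le w(F)$. The kernel $F(\|x-y\|^p)$ is an expected product of bounded random features. In the terminology of Wagner et al. (2023), it has a locality-sensitive quantization (LSQ).

### 2.4 Additional Related Work

Huang & Yi (2021) studied fuzzy range counting with error exponential in the dimension. With a trusted curator, the mechanism of Ghazi et al. (2025) answers counting queries with small relative error, and with additive error polylogarithmic in the sizes of the domain and query family. This is polylogarithmic in $n$ on our hard inputs, so our lower bounds separate the central and robust shuffled models.

Our upper bounds use random Fourier features (Rahimi & Recht, 2007). Backurs et al. (2024) used sums of exponentials for private density estimation with other kernels. The products we use to build our kernel come from rational approximation and go back to Newman (1964).

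Our lower bounds also use known tools. Padding and hybrid arguments for shuffled DP appear in Balcer et al. (2021) and Cheu & Ullman (2021). Beimel et al. (2020) viewed one user's messages, mixed with simulated ones, as a local randomizer. Edmonds et al. (2020) used duality for factorizations in local DP. The noise operator on the cube underlies the hashing lower bound of O'Donnell et al. (2014).

## 3 Near Neighbor Counting and Classification with Shuffled DP

Section 3.1 explains what we need from the kernel. Section 3.2 gives the counting results, and Section 3.3 turns to classification.

### 3.1 Design Considerations

**Overcounting.** Let $u=\|x-y\|^p/r^p$. The kernel $n^{(1-u)/C}$ equals $1$ at $u=1$, and points with $u\ge C$ contribute at most $n^{1/C}$ in total. However, it counts a point at $u=0$ as $n^{1/C}$ points. A counting kernel must be flat on $[0,1]$.

**Signs.** A positive mixture satisfies $F(C)/F(0)\ge(F(1)/F(0))^C$ by Jensen's inequality. It therefore cannot be flat on $[0,1]$ and small at $C$. LSQ lets users and queries evaluate different features, so we can allow negative coefficients and put their signs on the query side. The noise then scales with the weight.

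**Dropouts.** Without robustness, one round of shuffling can simulate a trusted curator (Bitansky et al., 2025). Our lower bounds need robustness only against an arbitrarily small constant fraction of dropouts.

> **Algorithm 1: Signed kernel sums from bitsums**
>
> **Global initialization.** The input is a radius $r$ and a mixture with measure $\mu$ and weight $\Lambda$. Let $I=n^2$. For each $j\in[I]$, independently and with public coins:
> 1. Draw $t\sim|\mu|/\Lambda$, and let $s_j\in\{\pm1\}$ be the sign of $\mu$ at $t$.
> 2. Draw a $p$-stable vector $\zeta$ with $\mathbb E e^{\mathrm i\langle\zeta,x\rangle}=e^{-t\|x\|^p/r^p}$, and a uniform phase $\phi\in[0,2\pi)$.
> 3. Set $f_j(x)=\cos(\langle\zeta,x\rangle+\phi)$ and $g_j=2\Lambda s_jf_j$.
>
> **Randomizer.** On input $x$, for each $j$, submit a $\mathrm{Bernoulli}((1+f_j(x))/2)$ bit to the $j$th bitsum instance, tagging its messages with $j$.
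>
> **Analyzer.** Publish the bitsum estimates $\widetilde S_1,\dots,\widetilde S_I$.
>
> **Query.** On input $y$, return $\widetilde K(y)=\frac1I\sum_j(2\widetilde S_j-n)g_j(y)$.

### 3.2 Near Neighbor Counting from Bitsum Protocols

Let $\mathrm{cnt}(y,r)$ be the number of users $i$ with $\|x_i-y\|\le r$.

**Definition 3.1 (near neighbor counting).** Given a public radius $r$, a protocol has *error $(\xi,E)$* if it releases a function $\widetilde K$ such that for every dataset and every query $y$, with probability at least $2/3$,

$$(1-\xi)\,\mathrm{cnt}(y,r)-E\le\widetilde K(y)\le(1+\xi)\,\mathrm{cnt}(y,cr)+E.$$

The following is the reduction of Wagner (2025), specialized to our features. We prove it in Appendix A.1 for completeness.

**Proposition 3.2.** Let $F$ be a mixture of weight $\Lambda$. For any $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, Algorithm 1 gives a robust shuffled DP protocol whose estimates of $\sum_iF(\|x_i-y\|^p/r^p)$ are unbiased, with standard deviation $O(\Lambda\log(n/\delta)/\varepsilon)$. A local DP variant sends one bit per user and has standard deviation $O(\Lambda\sqrt n/\varepsilon)$.

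To state our main result, define

$$\rho(C,\kappa)=\inf_{0<\theta<\pi/2}\frac{\arctan(C^{-1}\tan\theta)+\kappa(\pi/2-\theta)}{\theta},\qquad \kappa^*=1-\frac4\pi\arctan\frac1{\sqrt C}.$$

**Theorem 3.3.** Let $\kappa\in[0,\kappa^*]$ and $\rho=\rho(C,\kappa)$. Call a sequence $\xi=\xi(n)$ *admissible* if $\xi=o(1)$ and $\xi\le N^{-\kappa+o(1)}$. In both models:

1. For some admissible $\xi$, there is a protocol with error $(\xi,\ nN^{\rho-1+o(1)})$ in every dimension.
2. For every $\rho'<\rho$ there is $d=O(\log n)$ such that, for every admissible $\xi$ and all large $n$, no protocol in dimension $d$ has error $(\xi,\ nN^{\rho'-1})$.

Both parts reduce to one question: how large must an analytic function on $\mathbb H$ be, if it is close to $1$ on $[0,1]$ and close to $0$ on $[C,\infty)$? The maximum principle gives a lower bound, and a product with suitably placed zeros attains it. The proof is in Appendices A.2–A.4.

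Claim A.1 shows that $\rho(C,0)=1/C$ and $\rho(C,\kappa^*)=1-\kappa^*$. At $\kappa=\kappa^*$, the relative error contributes at most $\xi n\le nN^{\rho-1+o(1)}$, so it can be absorbed into $E$. Taking $p=2$ gives the following.

**Theorem 3.4 (Euclidean counting).** Under robust shuffled DP, the optimal additive error is $n^{1/c^2\pm o(1)}$ with relative error $o(1)$, and $n^{(4/\pi)\arctan(1/c)\pm o(1)}$ with no relative error. Under local DP, the respective exponents are $\frac12+\frac1{2c^2}$ and $\frac12+\frac2\pi\arctan(1/c)$.

### 3.3 Private Nearest Neighbor Classification

Suppose each user also holds a private label, from a set of constant size $M\ge2$. Points and queries lie in a public universe whose nonzero distances are within a factor $n^{O(1)}$ of each other. Let $r_k(y)$ be the distance from $y$ to its $k$th nearest user.

**Definition 3.5 ($k$NN labeling).** A protocol solves $c$-approximate $k$NN labeling if it releases a classifier with the following property. For every dataset and every $y$, with probability at least $2/3$, it outputs the label of some user within distance $c\,r_k(y)$ of $y$.

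Such a classifier agrees with the $k$NN rule wherever the labels in this enlarged neighborhood agree. The task gets easier as $k$ grows.

**Theorem 3.6.** Let $\rho=\frac2\pi\arcsin(1/C)$. In both models, $c$-approximate $k$NN labeling can be solved in every dimension with $k=nN^{\rho-1+o(1)}$. For every $\rho'<\rho$ there is $d=O(\log n)$ such that, for large $n$, it cannot be solved on $\{0,1\}^d$ with $k\le nN^{\rho'-1}$.

The proof is in Appendix A.5.

## 4 Comparison of Exponents

The table evaluates the Euclidean exponents under shuffled DP. The two middle counting columns concern the same task.

| $c$ | $k$NN labeling | Counting, previous | Counting, optimal | Counting, no relative error |
|---|---|---|---|---|
| $\sqrt2$ | 0.333 | 0.889 | 0.500 | 0.784 |
| 2 | 0.161 | 0.640 | 0.250 | 0.590 |
| 3 | 0.071 | 0.360 | 0.111 | 0.410 |
| large | $\sim2/(\pi c^2)$ | $\sim4/c^2$ | $1/c^2$ | $\sim4/(\pi c)$ |

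**Cost.** Once the public features are drawn, Algorithm 1 uses $\mathrm{poly}(n,d)$ arithmetic operations and messages in expectation. It is slower than the hashing-based algorithms. Our results are asymptotic, and we have not optimized the $n^{o(1)}$ factors.

## 5 Conclusion

We determined the error exponents of near neighbor counting and $k$NN labeling for one round of robust shuffled DP or local DP. In each case, privately summing one-bit features of a signed kernel is optimal among all protocols.

Our lower bounds do not cover several rounds of interaction. It also remains open whether the shuffled DP exponents can be attained with $n^{o(1)}$ communication per user.

## A Proofs

We use three classical results.

- **Maximum principle** (Ransford, 1995). Let $h$ be subharmonic and bounded above on a domain in $\mathbb H$. If $\limsup h\le0$ at all but finitely many boundary points, counting $\infty$, then $h\le0$.
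- **Paley–Wiener theorem** (Rudin, 1987). If $\psi$ is analytic on $\mathbb H$ and $\sup_{x>0}\frac1{2\pi}\int|\psi(x+\mathrm iy)|^2dy\le1$, then $\psi$ is the Laplace transform of some $h\in L^2(0,\infty)$ with $\|h\|_2\le1$.
- **Minimax theorem.** Let $\mathcal K$ be a compact convex subset of a Euclidean space, $\mathcal P$ a convex set, and $\ell:\mathcal K\times\mathcal P\to\mathbb R$ affine in each argument. Then $\min_{\mathcal K}\sup_{\mathcal P}\ell=\sup_{\mathcal P}\min_{\mathcal K}\ell$.

### A.1 Proof of Proposition 3.2

**Privacy.** Run each bitsum with $\varepsilon_0=\varepsilon/(2\sqrt{2I\ln(2/\delta)})$ and $\delta_0=\delta/(2I)$. The messages of any $\gamma n$ or more users amount to $I$ noisy counts, each $(\varepsilon_0,\delta_0)$-DP. Advanced composition (Dwork & Roth, 2014, Corollary 3.21) gives $(\varepsilon,\delta)$-DP.

**Accuracy.** Averaging over $\phi$, then $\zeta$, then $t$ gives $\mathbb E[f_j(x)g_j(y)]=F(\|x-y\|^p/r^p)$. Rounding and summation are unbiased, so $\widetilde K(y)$ is unbiased. It is an average of $I$ independent terms, each with second moment at most $4\Lambda^2(n^2+4v_0/\gamma)$. Since $I=n^2$ and $v_0=O(I\log^2(n/\delta)/\varepsilon^2)$, the bound follows.

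**Local variant.** User $i$ rounds only $f_i(x_i)$ and applies randomized response. Her report $z_i\in\{\pm1\}$ has mean $\tanh(\varepsilon/2)f_i(x_i)$. The estimate $\sum_iz_ig_i(y)/\tanh(\varepsilon/2)$ is unbiased and has variance $O(\Lambda^2n/\varepsilon^2)$. ∎

### A.2 Harmonic Measures and the Exponent

**Claim A.1.** The function $\rho(C,\kappa)$ is nondecreasing in $\kappa$, and:

- (a) $\rho(C,0)=\lim_{\kappa\downarrow0}\rho(C,\kappa)=1/C$.
- (b) $\rho(C,\kappa^*)=1-\kappa^*$. Hence $\kappa+\rho(C,\kappa)\le1$ for $\kappa\le\kappa^*$.
- (c) $\rho(C',\kappa)\ge(C/C')\rho(C,\kappa)$ for $C'\ge C$.

*Proof.* Monotonicity is immediate. By concavity, $\arctan(\tau x)\ge\tau\arctan x$ for $\tau\in[0,1]$ and $x\ge0$. This gives (c) and $\rho\ge1/C$. Letting $\kappa\to0$ and then $\theta\to0$ gives (a).

For (b), put $A=\arctan(C^{-1}\tan\theta)$ and $B=\pi/2-\theta$, so that $\tan A\tan B=1/C$. Then

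$$A+\kappa^*B-(1-\kappa^*)\theta=A+B-2\arctan C^{-1/2}.$$

Since $\tan(A+B)=(\tan A+\tan B)/(1-1/C)$, the right side is minimized at $A=B$, where it is zero. ∎

Let $\Omega$ be $\mathbb H$ with the slits $(0,1]$ and $[C,\infty)$ removed. Using principal branches, define

$$\omega_2(z)=\frac2\pi\operatorname{Re}\arcsin\sqrt{\frac{z^2-1}{C^2-1}},\qquad\omega_1(z)=\omega_2(C/z),\qquad\omega_0=1-\omega_1-\omega_2.$$

The expression under the root maps $\Omega$ onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. So these functions are bounded and harmonic on $\Omega$. Away from $0$ and $\infty$, the boundary values of $\omega_0,\omega_1,\omega_2$ are the indicators of the imaginary axis, of $(0,1]$, and of $[C,\infty)$, respectively.

For $u\in(1,C)$, write $\omega_2(u)=2A/\pi$ and $\omega_1(u)=2B/\pi$. Then $\tan^2A=(u^2-1)/(C^2-u^2)$ and $\tan A\tan B=1/C$. Substituting $\theta=\pi/2-B$ gives

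$$\rho(C,\kappa)=\inf_{1<u<C}\frac{\omega_2(u)+\kappa\,\omega_1(u)}{1-\omega_1(u)}.\tag{1}$$

### A.3 Proof of Theorem 3.3, Part 1

Assume first that $\kappa>0$. We construct a nonincreasing mixture $F\ge0$ with $F(0)=1$ and

$$w(F)\le N^{\rho+o(1)},\qquad1-F(1)\le N^{-\kappa+o(1)},\qquad F(C)\le N^{\rho-1+o(1)}.\tag{2}$$

We first show how to turn a bounded analytic function into a mixture. We then find the ideal distribution of its zeros, and discretize that distribution.

#### A.3.1 From Analytic Functions to Mixtures

**Claim A.2.** Let $\mathcal B$ be analytic on $\mathbb H$, with $|\mathcal B|\le1$ on $\mathbb H$ and $\mathcal B\ge0$ on $(0,\infty)$. Then

$$J(u)=\int_u^\infty\frac{\mathcal B(v)}{(1+v)^2}\,dv$$

is a nonnegative, nonincreasing mixture of weight at most $3$.

*Proof.* By the Paley–Wiener theorem, $\mathcal B(z)/(1+z)$ is the Laplace transform of some $h$ with $\|h\|_2\le1$. This $h$ is real because $\mathcal B$ is real on $(0,\infty)$. Hence $\mathcal B(z)/(1+z)^2$ is the Laplace transform of $h_1(t)=\int_0^th(t')e^{t'-t}dt'$.

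Cauchy–Schwarz gives $|h_1(t)|\le\sqrt t$, and Young's inequality gives $\|h_1\|_2\le1$. Splitting at $t=1$, we get $\int_0^\infty|h_1(t)|\,dt/t\le2+1$. By Fubini's theorem, $J(u)=\int_0^\infty e^{-tu}h_1(t)\,dt/t$. ∎

#### A.3.2 The Distribution of Zeros

Let $a=\kappa+\rho$. By Claim A.1, $1/C<a\le1$. Let $U=a\omega_1+\omega_2$, extended continuously to $\mathbb H$. It equals $a$ on $(0,1]$ and $1$ on $[C,\infty)$. Since $U-\rho=\omega_2+\kappa\omega_1-\rho(1-\omega_1)$, equation (1) gives

$$\inf_{1<u<C}U(u)\le\rho.\tag{3}$$

Let $\Gamma(z,v)=\ln\left|\frac{z+v}{z-v}\right|$ be the Green function of $\mathbb H$ with pole $v>0$. Let $\nu$ be the positive measure on the two slits with density

$$\nu'(v)=\frac2{\pi^2}\cdot\frac{|v^2-aC|}{v\sqrt{|(v^2-1)(v^2-C^2)|}}.$$

**Claim A.3.** We have $U(z)=\int\Gamma(z,v)\,d\nu(v)$ on $\mathbb H$, and $\sup_{u>0}\int\Gamma(u,v)^2d\nu(v)<\infty$.

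*Proof.* In the variable $\ln v$, the density of $\nu$ is bounded apart from two inverse square root singularities. It is therefore the sum of a bounded function and an $L^{3/2}$ function. Also,

$$0\le\Gamma(z,v)\le\Gamma(|z|,v)=\ln\coth\left(\tfrac12\big|\ln|z|-\ln v\big|\right),$$

and $\ln\coth(|x|/2)$ lies in $L^q(\mathbb R)$ for every $1\le q<\infty$. By Hölder's inequality, $\int\Gamma\,d\nu$ and $\int\Gamma^2d\nu$ are bounded uniformly in $z$.

Differentiating the definitions shows that $U=\operatorname{Re}\Phi$ on $\Omega$, where

$$\Phi'(z)=\frac2\pi\cdot\frac{z^2-aC}{z\sqrt{(z^2-1)(C^2-z^2)}}$$

and the root is positive on $(1,C)$. On the upper side of $(0,1)$, the root is a positive multiple of $\mathrm i$ and the numerator is negative. On the upper side of $(C,\infty)$, the root is a negative multiple of $\mathrm i$ and the numerator is positive. In both cases $\Phi'(v)=\mathrm i\pi\nu'(v)$.

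Thus $U$ decreases at rate $\pi\nu'(v)$ as we move up from a slit, and by symmetry also as we move down. Near the tips $1$ and $C$, the gradient is $O(\mathrm{dist}^{-1/2})$, so the tips carry no point mass. Green's formula gives $-\Delta U=2\pi\nu$ in the sense of distributions.

It follows that $U-\int\Gamma\,d\nu$ is harmonic on $\mathbb H$. It is bounded, and by dominated convergence it tends to $0$ at every nonzero point of the imaginary axis. By the maximum principle it vanishes. ∎

#### A.3.3 Discretization

Let $L=\ln N$. Starting from its tip, partition each slit into consecutive intervals of $\nu$-mass $2/L$. For each interval $\mathcal I$, let $v_{\mathcal I}$ be its endpoint farther from the tip. Define

$$\mathcal B(z)=\prod_{\mathcal I}\left(\frac{z-v_{\mathcal I}}{z+v_{\mathcal I}}\right)^2.$$

The zeros tend geometrically to $0$ and to $\infty$, so the product converges locally uniformly on $\mathbb H$. It satisfies the hypotheses of Claim A.2.

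**Claim A.4.** For $u\in(1,C)$ we have $\mathcal B(u)\ge N^{-U(u)}$. Uniformly over $u>0$ we have $\mathcal B(u)\le N^{-U(u)+o(1)}$.

*Proof.* We have $-\ln\mathcal B(u)=\sum_{\mathcal I}2\Gamma(u,v_{\mathcal I})$, and $\Gamma(u,v)$ decreases as $v$ moves away from $u$. For $u\in(1,C)$, this gives $2\Gamma(u,v_{\mathcal I})\le L\int_{\mathcal I}\Gamma(u,v)\,d\nu$. Summing and applying Claim A.3 proves the first bound.

For the second, set aside the intervals whose closure contains $u$, and the nearest other interval on each side. These have total mass at most $8/L$. By Cauchy–Schwarz and Claim A.3, they contribute $O(L^{-1/2})$ to $U(u)$.

Match every other interval $\mathcal I$ to its neighbor $\mathcal I'$ in the direction of $u$. This map is injective, and $\mathcal I'$ lies between $u$ and $\mathcal I$. Hence $2\Gamma(u,v_{\mathcal I'})\ge L\int_{\mathcal I}\Gamma(u,v)\,d\nu$. Summing gives $-\ln\mathcal B(u)\ge LU(u)-O(\sqrt L)$. ∎

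#### A.3.4 Finishing the Proof

Let $F=J/J(0)$, with $J$ as in Claim A.2. By (3), continuity of $U$ and Claim A.4, we have $J(0)\ge N^{-\rho-o(1)}$. Claim A.4 also gives $J(0)-J(1)\le N^{-a+o(1)}$ and $J(C)\le N^{-1+o(1)}$. This proves (2).

Since $F$ is nonincreasing and takes values in $[0,1]$,

$$F(1)\,\mathrm{cnt}(y,r)\le\sum_iF(\|x_i-y\|^p/r^p)\le\mathrm{cnt}(y,cr)+nF(C).$$

In both models, Proposition 3.2 estimates the middle sum with standard deviation $O(w(F)(n/N)\log n)\le nN^{\rho-1+o(1)}$. Chebyshev's inequality finishes the case $\kappa>0$. For $\kappa=0$, let $\kappa$ tend to zero sufficiently slowly with $n$ and use Claim A.1(a). ∎

### A.4 Proof of Theorem 3.3, Part 2

We place users at random distances from a random query. We show that a protocol responds to one user's distance as a mixture does, and then apply the maximum principle to that mixture.

#### A.4.1 Hard Inputs

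Fix a constant $\lambda>1$. Call $u\ge0$ *near* if $u\le1/\lambda$, and *far* if $u\ge\lambda C$.

Let $q(u)=(1-e^{-su})/2$. As $s\to0$, the ratio $q(\lambda C)/q(1/\lambda)$ tends to $\lambda^2C$. So we can fix $s,\tau>0$ with $q(1/\lambda)<\tau$ and $C\tau<q(\lambda C)$. We work in $\{0,1\}^d$ with $r^p=\tau d$, rescaling the space if needed.

A *profile* is a finitely supported distribution on the near and far values. Fix an even $m=\Theta(n)$ with $n-m\ge\gamma n$, and call $m$ of the users *active*. Given a profile for each active user, generate the input as follows:

- The query $y$ is uniform in $\{0,1\}^d$.
- Active user $i$ draws a parameter $u_i$ from her profile. Her point is obtained by flipping each bit of $y$ independently with probability $q(u_i)$.
- Every other user holds the point $0$.

Take $d$ to be a large constant times $\log n$. By Hoeffding's inequality, with probability $1-o(1)$ the input is *typical*: users with near parameters are within distance $r$ of $y$, while inactive users and users with far parameters are beyond distance $cr$.

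Let $e_j(u)=e^{-sju}$, and let $\mathcal E$ be the span of $e_0,\dots,e_d$. For a signed measure $\sigma$, write $\sigma(F)=\int F\,d\sigma$ and $\|\sigma\|_*=\max_{j\le d}|\sigma(e_j)|$. For a function $f$ on the cube with Fourier expansion $\sum_S\hat f(S)\chi_S$, we have

$$\mathbb E[f(x_i)\mid y,\ u_i=u]=\sum_S\hat f(S)\,e_{|S|}(u)\,\chi_S(y).\tag{4}$$

#### A.4.2 What a Protocol Sees

The next two claims also hold when each user has a fixed label.

**Claim A.5.** Consider a robust shuffled DP protocol. Fix an active user $i$ and profiles for the other active users. Let $Y$ be a function of $y$, the release, and the other users' parameters, with $|Y|\le T$. Then there is $F\in\mathcal E$ with $w(F)\le3T$ such that, for every $u\ge0$, setting $u_i=u$ gives $|\mathbb EY-F(u)|\le\delta T$.

*Proof.* Let $V$ consist of the public coins and the multiset of messages of user $i$ and the inactive users. Let $\mathcal L_x$ be its law when $x_i=x$. By robustness, the measure $\min(\mathcal L_x,e^\varepsilon\mathcal L_0)$ misses at most $\delta$ of the mass of $\mathcal L_x$. Let $f_v(x)\in[0,3]$ be its density at $v$ with respect to $\mathcal L_0$.

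Given $y$ and $V=v$, we can complete the execution without knowing $x_i$. We draw the other active users' inputs, add their messages, and run the analyzer. Let $g_v(y)\in[-T,T]$ be the resulting expectation of $Y$. By (4), $\mathbb EY$ is within $\delta T$ of

$$F(u)=\mathbb E_{v\sim\mathcal L_0}\mathbb E_{y,x_i}[f_v(x_i)g_v(y)]=\sum_S\mathbb E_v\big[\hat f_v(S)\hat g_v(S)\big]\,e_{|S|}(u).$$

Cauchy–Schwarz and Parseval's identity give $w(F)\le3T$. ∎

**Claim A.6.** In either model, consider two assignments of profiles that differ by $\pm\sigma$ at every active user. If the two joint laws of $y$ and the release have total variation distance at least $0.3$, then $\|\sigma\|_*\ge1/(20N)$.

*Proof.* Under shuffled DP, switch the users' profiles one at a time. Apply Claim A.5 to the indicator of a distinguishing event. This gives $0.3\le m(3\|\sigma\|_*+2\delta)\le3n\|\sigma\|_*+0.02$.

Under local DP, condition on the public coins. For one user, let $f_v(x)\in[e^{-1},e]$ be the density of her message law on input $x$ with respect to her message law on input $0$. Given $y$, let $D_v(y)$ be the difference between the expectations of $f_v(x_i)$ under her two profiles.

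The KL divergence between her two message laws is at most their $\chi^2$ divergence, which is at most $e\,\mathbb E_vD_v(y)^2$. By (4) and Parseval's identity, $\mathbb E_yD_v(y)^2\le e^2\|\sigma\|_*^2$. The messages are independent given $y$ and the public coins, so the total KL divergence is at most $e^3n\|\sigma\|_*^2$. Pinsker's inequality finishes the proof. ∎

#### A.4.3 Extracting a Kernel

Suppose a protocol has error $(\xi,E)$, where $\xi$ is admissible, $E=\eta n$ and $\eta=N^{\rho'-1}$. We may assume $0<\rho'<\rho$. Then $E\ge1$, and under local DP we have $E\ge\sqrt n$.

**Claim A.7.** There are $F,G\in\mathcal E$ with $w(F)=O(\eta N)$, $w(G)\le3$ and $G\ge1/2$ on $[0,\infty)$, such that

$$|F|=O(\eta)\ \text{ on far values},\qquad|F-G|=O(\xi+\eta)\ \text{ on near values}.$$

*Proof.* Let $\alpha=\eta/(\xi+\eta)$, so that $\xi\alpha m\le E$. Let $\mathcal P$ be the set of profiles with mass at most $\alpha$ on near values. Let $\mathcal K$ be the compact convex set of pairs $(F,G)\in\mathcal E^2$ with $w(F)\le K\eta N$, $w(G)\le3$ and $G\ge1/2$, where $K$ is a large constant.

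We first show that for all $P,Q\in\mathcal P$, some $(F,G)\in\mathcal K$ satisfies

$$(P-Q)\big(F-\mathbf 1_{\rm near}G\big)\le K\eta.\tag{5}$$

**Shuffled DP.** Let $T=23E$, and let $\psi$ clip a real number to $[-T,T]$. Let $h_i$ be the expectation of

$$\psi\big(\widetilde K(y)-\#\{j:u_j\text{ is near}\}\big)$$

when the first $i$ active users have profile $P$ and the rest have profile $Q$.

Consider the step from $h_{i-1}$ to $h_i$. Let $S$ count the near parameters of users other than $i$, and let $Z=\widetilde K(y)-S$. The quantity being averaged equals

$$\psi(Z)-\mathbf 1_{\rm near}(u_i)\big(\psi(Z)-\psi(Z-1)\big).$$

Apply Claim A.5 to $\psi(Z)$ and to $\psi(Z)-\psi(Z-1)\in[0,1]$. We obtain $F_i$ and $G_i$, of weights at most $3T$ and $3$, with

$$\big|h_i-h_{i-1}-(P-Q)(F_i-\mathbf 1_{\rm near}G_i)\big|\le2\delta(T+1).$$

Next we bound $G_i$ from below. By Markov's inequality, $\xi S\le20E$ with probability at least $0.95$. If the other users' inputs are typical, then $\mathrm{cnt}(y,r)$ and $\mathrm{cnt}(y,cr)$ both lie in $[S,S+1]$, whatever $u_i$ is. So, for every $u_i\ge0$, accuracy gives $-21E\le Z\le23E$ with probability at least $0.6$. On this event $\psi(Z)-\psi(Z-1)=1$. Hence $G_i\ge0.6-\delta\ge1/2$.

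Let $F$ and $G$ be the averages of $F_i$ and $G_i$ over the active users. The differences $h_i-h_{i-1}$ sum to at most $2T$. Thus the left side of (5) is at most $2T/m+2\delta(T+1)=O(\eta)$. Also $w(F)\le3T=O(\eta N)$.

**Local DP.** Take $G=1$, and let $b=(P-Q)(\mathbf 1_{\rm near})$. If $|b|<50E/m$, then $F=0$ satisfies (5).

Otherwise, choose $P'$ on the segment from $Q$ to $P$ with $|(P'-Q)(\mathbf 1_{\rm near})|=50E/m$. Suppose all active users have the same profile $R\in\mathcal P$. Since $E\ge\sqrt n$, the number of near parameters is within $10E$ of $mR(\mathbf 1_{\rm near})$ with probability at least $0.99$. By accuracy, $\widetilde K(y)$ is then within $22E$ of $mR(\mathbf 1_{\rm near})$, with overall probability at least $0.65$.

These ranges are disjoint for $R=P'$ and $R=Q$. Claim A.6 therefore gives $\|P'-Q\|_*\ge1/(20N)$, and scaling gives $\|P-Q\|_*\ge|b|m/(1000EN)$. So some multiple $F$ of some $e_j$ has $(P-Q)(F)=b$ and weight at most $1000EN/m=O(\eta N)$. This proves (5).

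**One pair for all profiles.** By the minimax theorem, a single $(F,G)\in\mathcal K$ satisfies (5) for all $P,Q\in\mathcal P$. Exchanging $P$ and $Q$ shows that (5) holds in absolute value.

Subtract the constant $F(\lambda C)$ from $F$, which at most doubles its weight. Let $Q$ be the point mass at $\lambda C$. Taking $P$ to be the point mass at a far $u$ gives $|F(u)|\le K\eta$. Taking $P$ with mass $\alpha$ at a near $u$ and the rest at $\lambda C$ gives $|F(u)-G(u)|\le K\eta/\alpha=K(\xi+\eta)$. ∎

#### A.4.4 Finishing the Proof

Define the analytic function

$$H(z)=F(z)G(\lambda z)-F(\lambda z)G(z).$$

By Claim A.1(b), $\eta\le N^{-\kappa}$. Claim A.7 therefore gives

$$|H|=O(N^{\rho'})\text{ on }\mathbb H,\qquad|H|\le N^{-\kappa+o(1)}\text{ on }[0,\lambda^{-2}],\qquad|H|=O(N^{\rho'-1})\text{ on }[\lambda C,\infty).$$

The ratio $F/G$ is $1-o(1)$ at $1/\lambda$, and is $o(1)$ at far values. The sequence $\lambda^{-1},1,\lambda,\dots$ reaches a far value in a constant number of steps. So one of its terms $u<\lambda C$ satisfies $(F/G)(u)-(F/G)(\lambda u)=\Omega(1)$. Since $G\ge1/2$, we get $H(u)=\Omega(1)$.

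Let $\omega_0,\omega_1,\omega_2$ be the functions of Appendix A.2 with $C'=\lambda^3C$ in place of $C$. Apply the maximum principle to $\ln|H(z/\lambda^2)|$ minus the combination of $\omega_0,\omega_1,\omega_2$ given by the three bounds above. Evaluating at $z=\lambda^2u\in(1,C')$ and dividing by $\ln N$ gives

$$-o(1)\le\omega_0\rho'-\omega_1\kappa+\omega_2(\rho'-1)=(1-\omega_1)\rho'-(\omega_2+\kappa\omega_1).$$

The point $z$ belongs to a finite set independent of $n$, so $1-\omega_1(z)=\Omega(1)$. By (1) and Claim A.1(c),

$$\rho'\ge\rho(C',\kappa)-o(1)\ge\lambda^{-3}\rho-o(1).$$

Choosing $\lambda$ with $\lambda^{-3}\rho>\rho'$ gives a contradiction for large $n$. ∎

### A.5 Proof of Theorem 3.6

#### A.5.1 Upper Bound

**Kernel.** Fix $\lambda\in(1,c)$. Let $C'=(c/\lambda)^p$ and $\omega=\frac2\pi\arcsin(1/C')$. Define

$$\mathcal B(z)=\frac1N\cosh^2\left(\frac{\ln N}\pi\arccos\frac z{C'}\right).$$

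Across $[C',\infty)$ the arccosine changes sign. Since $\cosh$ is even, $\mathcal B$ is analytic on $\mathbb H$. The real part of the arccosine lies in $[0,\pi/2]$, so $|\mathcal B|\le1$.

On $[C',\infty)$ the arccosine is imaginary, so $0\le\mathcal B\le1/N$. On $(0,C')$ we have $\mathcal B(u)\ge\frac14N^{-(2/\pi)\arcsin(u/C')}$. Hence the function $J$ of Claim A.2 has $J(1)\ge N^{-\omega-o(1)}$ and $J(C')\le1/N$.

The mixture $F=J/J(1)$ is nonnegative and has weight at most $N^{\omega+o(1)}$. It is at least $1$ on $[0,1]$, and at most $N^{\omega-1+o(1)}$ on $[C',\infty)$.

**Classifier.** Take $O(\log n)$ radii in geometric progression with ratio $\lambda$. They start below $1/c$ times the smallest nonzero distance and end above the diameter. Run Proposition 3.2 for every radius and every label, splitting the privacy budget evenly. Users with a different label use feature value $0$.

Say that a label *fires* at a radius if its estimate is at least $k/(2M)$. Output a label that fires at the smallest radius at which any label fires.

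**Accuracy.** For a suitable $k=nN^{\omega-1+o(1)}$ we have $nF(C')<k/(4M)$. By Chebyshev's inequality and a union bound, we may also ensure that with probability at least $2/3$, every estimate is within $k/(4M)$ of its mean.

On this event, a label that fires at radius $r$ has a user within distance $cr/\lambda$ of $y$. At the first radius $r\ge r_k(y)$, some label has at least $k/M$ users within distance $r$, so it fires.

If $r_k(y)>0$, this radius is at most $\lambda r_k(y)$, and the output is valid. If $r_k(y)=0$, it is the smallest radius, and any label that fires there has a user at $y$. Letting $\lambda\to1$ sufficiently slowly proves the upper bound.

#### A.5.2 Lower Bound

We may assume $\rho'>0$ and $k=\lceil nN^{\rho'-1}\rceil$. Use the inputs of Appendix A.4.1. Give label 2 to half of the active users, and label 1 to all other users.

Let $\alpha=4k/m=o(1)$. For any profiles $P_0,Q$ supported on far values, let $P$ place mass $\alpha$ at $1/\lambda$ and distribute the rest according to $P_0$.

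Give profile $P$ to the active users of one label, and $Q$ to those of the other. With probability $1-o(1)$, at least $k$ users with profile $P$ are within distance $r$ of $y$, and no user of the other label is within distance $cr$. Then the only valid answer is the label that received $P$.

Exchanging the two profiles thus changes the law of the answer by at least $1/3-o(1)$ in total variation. Claim A.6 gives $\|P-Q\|_*\ge1/(20N)$.

By the minimax theorem, a single $F\in\mathcal E$ with $w(F)\le1$ satisfies $(P-Q)(F)\ge1/(20N)$ for all $P_0,Q$. Subtract from $F$ its supremum over far values, so that now $w(F)\le2$. Take $P_0$ and $Q$ to be point masses, with $Q(F)$ tending to $0$. This yields

$$\alpha F(1/\lambda)\ge\frac1{20N}+(1-\alpha)|F(u)|\qquad\text{for every far }u.$$

Hence $H=F/F(1/\lambda)$ satisfies $H(1/\lambda)=1$, $|H|\le40\alpha N$ on $\mathbb H$, and $|H|\le2\alpha$ on $[\lambda C,\infty)$.

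The function $\frac2\pi\operatorname{Re}\arcsin(z/(\lambda C))$ is bounded and harmonic on $\mathbb H\setminus[\lambda C,\infty)$. It equals $0$ on the imaginary axis and $1$ on the slit. Its value at $1/\lambda$ is $\omega'=\frac2\pi\arcsin(1/(\lambda^2C))$. The maximum principle gives

$$1\le(40\alpha N)^{1-\omega'}(2\alpha)^{\omega'}.$$

Therefore $k=\alpha m/4=\Omega(nN^{\omega'-1})$. For $\lambda$ close enough to $1$ we have $\omega'>\rho'$, which is a contradiction for large $n$. ∎
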